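# How Accurate Is TwoNN? Dimension-Free Resolution Laws and Hub-Driven Fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

TwoNN turns the two smallest distances at each sample point into a dimension estimate. On high-dimensional Gaussian data with bounded eigenvalues and macroscopic rank, its pooled form is known to track a spectral target that depends on the sample size. No rate accompanies that result. We prove a finite-sample version with absolute constants, valid in any dimension and in Hilbert space, and identify the leading bias. It covers power-law spectra $\lambda_j=j^{-\alpha}$, on which TwoNN is asymptotic to $2\log n/(\alpha-1)$. We then determine the fluctuations. Although the log ratios are asymptotically independent, their average does not obey the root-$n$ law, because points that are neighbors of many others dominate its variance. Under a nondegeneracy condition, we obtain the variance exponent and a central limit theorem. When $\log n$ is small relative to the stable rank, the relative standard deviation is $n^{-1/4+o(1)}$ for every spectrum.

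## 1 Introduction

TwoNN assigns a dimension to a point cloud by comparing, at every point, the distances to its two closest neighbors (Facco et al., 2017). The pooled version inverts the mean log ratio (Denti et al., 2022). For $n$ iid points from $\mathcal N(0,\Sigma)$ in $\mathbb R^D$, Anonymous (2026, Theorem 3.1) proved that $\widehat d_{\rm 2NN}/d_{\rm eff}\to1$ in probability, where $d_{\rm eff}$ is an explicit function of $n$ and the spectrum. That theorem assumes $n\to\infty$, $\log n=O(D)$, bounded eigenvalues, and positive limits for the first two spectral moments. We call this the *bulk regime*.

The bulk regime excludes power-law spectra, diverging spikes, and samples that are superexponential in $D$. The same paper lists bias and concentration rates as open. We ask: *for which spectra does the law hold, and how far does the estimate lie from it?*

Our first theorem replaces $D$ by a spectral sum $V$, defined in Section 2, that measures how many directions the sample resolves. With probability $1-O(e^{-cV})$,

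$$\frac{\widehat d_{\rm 2NN}}{d_{\rm eff}}=1-\kappa\,\frac{\log V}{2V}+O\Big(\frac1V\Big),\tag{1}$$

where $\kappa\in(0,1]$ is explicit and the constants are absolute. Besides $V$ being large, we need only exclude a spike that is exponentially large in $V$. Such a spike can make the law false.

Our second theorem describes the random part of the error. A *hub* is a point that is a near neighbor of unusually many others. The overlap created by hubs vanishes for any fixed set of points, but it governs the average of all $n$ ratios. The variance of the normalized average is $n^{1-\gamma+o(1)}$, where $\gamma\in[3/2,2)$ is the value of a two-variable minimax problem, and the limit is normal.

The proof projects the average onto a sum of independent terms, one for each point in its role as a neighbor. An entropy inequality shows that the hubs carrying the variance occur many times in the sample. A Gaussian test function shows that their positive and negative effects do not cancel.

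**Contributions.**

1. We prove a dimension-free, finite-sample form of the Gaussian law with its leading correction. It contains the bulk-regime theorem.
2. We show that its spike condition cannot be removed, and we evaluate the law on power-law spectra.
3. We find the variance exponent of pooled TwoNN and prove asymptotic normality at a rate polynomially slower than $n^{-1/2}$.

## 2 Neighbor ratios and spectral resolution

Let $\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^D$ or on a separable Hilbert space, with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of finite sum. We work on the support of $\mu$. The eigencoordinates of points $x$ and $y$ are written $\sqrt{\lambda_j}\,\xi_j$ and $\sqrt{\lambda_j}\,\eta_j$. Unless stated otherwise, $X,X',Y,Y'$ are independent with law $\mu$.

Let $X_1,\dots,X_n$ be iid from $\mu$, with $n\ge5$, and put $m=n-1$ and $r=\log m$. If $R_{i,1}\le R_{i,2}$ are the two smallest distances from the *anchor* $X_i$ to the other points, then

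$$L_i=\log\frac{R_{i,2}}{R_{i,1}},\qquad \widehat d_{\rm 2NN}=\frac{m}{\sum_iL_i}.$$

For $t>0$, put $h_j=h_j(t)=2t\lambda_j/(1+2t\lambda_j)$ and

$$\begin{aligned}I(t)&=\tfrac12\sum_j\big[-\log(1-h_j)-h_j(1-h_j)\big],& d(t)&=\sum_j(2h_j-h_j^2),\\ V(t)&=tI'(t)=\tfrac12\sum_jh_j^2(3-2h_j),& W(t)&=\sum_jh_j^2.\end{aligned}\tag{2}$$

All four functions increase. Let $s$ solve $I(s)=r$, and define

$$d_{\rm eff}=d(s),\qquad V=V(s),\qquad \kappa=\frac{s\,d'(s)}{d(s)},\qquad \Lambda=\min\{d_{\rm eff},\,1+2s\lambda_1\}.\tag{3}$$

The scale $s$ and the target $d_{\rm eff}$ are those of Anonymous (2026). Termwise comparison gives

$$\tfrac12W(t)\le V(t)\le\tfrac32W(t)\le2I(t),\qquad W(t)\le\sum_jh_j\le d(t)\le2\sum_jh_j.\tag{4}$$

We study the normalized ratios and their average,

$$Z_i=d_{\rm eff}L_i,\qquad T=\frac1n\sum_iZ_i=\frac mn\,\frac{d_{\rm eff}}{\widehat d_{\rm 2NN}}.$$

**Quantile representation.** Let $F_x$ and $f_x$ be the distribution function and density of $\|Y-x\|^2$. Put

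$$U(x,y)=F_x(\|x-y\|^2),\qquad Q_x(v)=F_x^{-1}(e^v/m),\qquad \beta_x(v)=\frac{d_{\rm eff}}2\,\partial_v\log Q_x(v).$$

By log-concavity of $\mu$, the log measure of a ball is concave and increasing in its radius. Hence $\log F_x$ is concave and $Q_x$ is convex.

Given $X_i$, the variables $U(X_i,X_l)$, $l\ne i$, are iid uniform. Let $e^{v_1}/m<e^{v_2}/m$ be the two smallest, and let $N_i(v)$ count those that are at most $e^v/m$. As in Anonymous (2026, Lemma B.1),

$$Z_i=\int_{v_1}^{v_2}\beta_{X_i}(v)\,dv=\int\beta_{X_i}(v)\,\mathbf 1\{N_i(v)=1\}\,dv.\tag{5}$$

The pair $(v_1,v_2)$ is independent of $X_i$. Moreover, $v_2-v_1\sim{\rm Exp}(1)$ and $\mathbb P(|v_1|\vee|v_2|>u)\le3e^{-u}$.

## 3 Shared-sample accuracy laws

### 3.1 Dimension-free Gaussian law

**Theorem 3.1** (Finite-sample phase law with leading bias). *There are absolute constants $c,C,V_0>0$ with the following property. For every $\Sigma$ and $n$ such that*

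$$V\ge V_0,\qquad\log\Lambda\le cV,\tag{6}$$

*we have*

$$\Big|\mathbb ET-1-\kappa\frac{\log V}{2V}\Big|\le\frac CV,\qquad\operatorname{Var}T\le Ce^{-cV}.\tag{7}$$

*Moreover, (1) holds with probability at least $1-Ce^{-cV}$, with remainder at most $C/V$.*

*Along any sequence satisfying (6) with $V\to\infty$, any fixed number of the $Z_i$ converge jointly to independent unit exponentials, together with their joint moments of order at most two.*

In the bulk regime, $s\lambda_1$ is bounded, $V\asymp\log n$, and $\kappa\asymp1$ (Appendix E). Theorem 3.1 therefore contains the earlier law and shows that its relative error is negative, of exact order $\log\log n/\log n$.

**The spike condition.** The second inequality in (6) holds if either $d_{\rm eff}$ or $s\lambda_1$ is subexponential in $V$. The theorem becomes false if $c$ in (6) is replaced by a large constant.

**Proposition 3.2** (Failure under an exponential spike). *There is a sequence with $V\to\infty$ and $\log\Lambda\le4V$ along which $\widehat d_{\rm 2NN}/d_{\rm eff}\to0$ in probability.*

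Both results are proved in Appendix C.

### 3.2 Fluctuation law

Let $n\to\infty$, with $\Sigma$ allowed to depend on $n$. Writing $w=h(1-\theta h)$, define

$$k(h,\theta)=(1-\theta)\log(1-h)-\tfrac12\log\big[(1-w)\{1+(2\theta-1)w\}\big],\tag{8}$$

$$K(t,\theta)=\sum_jk(h_j(t),\theta),\qquad\gamma_n(u)=\inf_{t>0}\ \max_{1/2\le\theta\le5/4}\Big\{2\theta u-\frac{K(t,\theta)}r\Big\}.\tag{9}$$

We use two conditions.

**(B1) Resolution at one scale.** $\displaystyle\lim_{B\to\infty}\limsup_{n\to\infty}I(s/B)/r=0$.

**(B2) Nondegenerate slope.** Near $u=1$, the functions $\gamma_n$ converge pointwise to a function $\gamma$ that is differentiable at $1$, with $\gamma'(1)\ne2$.

Condition (B1) holds throughout the bulk regime.

**Theorem 3.3** (Variance exponent and central limit theorem). *Under (B1), there is $c_0>0$ such that $3/2\le\gamma_n(1)\le2-c_0$ for large $n$, and*

$$\operatorname{Var}T\le n^{1-\gamma_n(1)+o(1)}\le n^{-1/2+o(1)}.$$

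*If (B2) also holds, then, with $d_*=1/\mathbb EL_1$,*

$$\operatorname{Var}T=n^{1-\gamma(1)+o(1)},\qquad\frac{\widehat d_{\rm 2NN}/d_*-1}{\sqrt{\operatorname{Var}T}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

Treating the ratios as independent leads to intervals of the form $\widehat d_{\rm 2NN}(1\pm C/\sqrt n)$. Under (B1)–(B2), such an interval covers any deterministic target with probability tending to zero.

**The effect of a hub.** A point lengthens an anchor's log ratio when it falls far inside the first neighbor. It shortens the ratio when it falls between the first two neighbors. Appendix D shows that the net effect of the dominant hubs is proportional to $(1-\vartheta)\Gamma(\vartheta)$, where $\vartheta=\gamma'(1)/2$. Condition (B2) keeps this coefficient away from zero.

### 3.3 Spectral consequences

**Corollary 3.4** (Three regimes). *Conditions (B1) and (B2), and (6) for large $n$, hold in each of the following cases.*

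*(i) **Shallow resolution.** Suppose $\log n=o(\operatorname{tr}\Sigma^2/\lambda_1^2)$. Then*

$$\frac{\widehat d_{\rm 2NN}}{d_{\rm eff}}=1-(1+o_{\mathbb P}(1))\frac{\log\log n}{4\log n},\qquad\operatorname{Var}T=n^{-1/2+o(1)}.$$

*(ii) **Exponential resolution.** Suppose the $D$ eigenvalues are uniformly bounded, their empirical law converges to $\nu\neq\delta_0$, and $\log n/D\to\rho$. Here $\rho$ is any positive number outside an at most countable set determined by $\nu$.*

*(iii) **Power laws.** Suppose $\lambda_j=j^{-\alpha}$ for all $j\ge1$, with $\alpha>1$ fixed. Then*

$$\frac{\widehat d_{\rm 2NN}}{\log n}\xrightarrow{\ \mathbb P\ }\frac2{\alpha-1},\qquad\operatorname{Var}T=n^{1-2\theta_\alpha+o(1)},$$

*where $\theta_\alpha$ is the unique zero in $[3/4,1)$ of $\theta\mapsto\int_0^\infty k\big((1+y^\alpha)^{-1},\theta\big)\,dy$.*

Case (i) includes every bulk sequence with $\log n=o(D)$, and so all polynomial sample sizes.

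## 4 Related work

Anonymous (2026) is the closest precedent. We take from it the target $d_{\rm eff}$, the representation (5), the conditional saddlepoint approach, and the use of Gaussian affinity to separate anchors. It also finds the correction $\log r/(4r)$ for the mean spacing on the sphere, which agrees with Corollary 3.4(i). It gives no Gaussian bias term and no variance rate.

In fixed dimension, central limit theorems for neighbor statistics hold at rate $\sqrt n$ (Bickel & Breiman, 1983; Penrose & Yukich, 2013). Capelli (2026) and Dutta et al. (2026) expand the bias of dimension estimators at small radii, also in fixed dimension.

Newman et al. (1983) showed that the in-degree variance diverges with dimension, and Radovanović et al. (2010) documented hubs in data. Chen (2026) treats isotropic Gaussians with $D\asymp\log n$. That work gives a Gram-matrix variational formula for the growth of the expected shared-neighbor count and proves that the growth is superlinear. It is the isotropic precedent for the exponent (9) and the inequality $\gamma<2$. Its normal approximation concerns two-sample edge counts and requires $D/\log n$ to be small enough for a kissing-number bound on degrees. Theorem 3.3 concerns log ratios, allows anisotropy and arbitrarily large dimension, and uses no deterministic degree bound.

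Lemma A.1 is a uniform form of the classical saddlepoint estimate (Chaganty & Sethuraman, 1993; Lifshits, 1997). Randomly centered Gaussian balls were studied by Dereich & Lifshits (2005). The projection and resampling arguments are those of Hájek (1968) and Efron & Stein (1981).

## 5 Scope and limitations

The results concern Gaussian data and the pooled estimator, and the absolute constants are not optimized. The variance is determined up to a factor $n^{o(1)}$. When (B2) fails, we prove only the upper bound in Theorem 3.3, and we do not identify the exceptional set in Corollary 3.4(ii).

The central limit theorem is centered at $d_*$. Theorem 3.1 locates $d_*$ to relative accuracy $O(1/V)$, which is much coarser than the fluctuations. The two theorems therefore do not give an interval for $d_{\rm eff}$ on the fluctuation scale.

## A Conditional saddlepoints and ratio moments

### A.1 Cited inequalities

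Let $g_j$ be iid standard normal and $a_j\ge0$. For $u>0$, Laurent & Massart (2000, Lemma 1) show that each of the events

$$\sum_ja_j(g_j^2-1)\le-2\|a\|_2\sqrt u,\qquad\sum_ja_j(g_j^2-1)\ge2\|a\|_2\sqrt u+2\|a\|_\infty u\tag{10}$$

has probability at most $e^{-u}$. In particular, the sum has $L^p$ norm at most $Cp\|a\|_2$. Signed coefficients are handled by splitting the sum.

Let $P$ be a log-concave probability measure and $E$ a symmetric convex set.

- If $P(E)\le3/4$, then $P(uE)\le CuP(E)$ for $0\le u\le1$, with $C$ absolute (Latała, 1998).
- If $P(E)=3/4$, then $1-P(uE)\le3^{-u/2}$ for $u\ge1$ (Borell, 1974).

### A.2 Tilting around one anchor

Put

$$M_x(t)=\mathbb Ee^{-t\|Y-x\|^2}=\prod_j(1-h_j)^{1/2}e^{-h_j\xi_j^2/2},\qquad\ell_t(x,y)=-t\|x-y\|^2-\log M_x(t).$$

Under the tilted law $e^{\ell_t(x,y)}\mu(dy)$, the $\eta_j$ are independent $\mathcal N(h_j\xi_j,1-h_j)$. The tilted mean of $\|Y-x\|^2$ is $q_x(t)=-(\log M_x)'(t)$. Define

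$$\begin{aligned}d_x(t)&=2tq_x(t)=\sum_j\big[h_j+h_j(1-h_j)\xi_j^2\big],\\ I_x(t)&=-tq_x(t)-\log M_x(t)=\tfrac12\sum_j\big[-\log(1-h_j)-h_j+h_j^2\xi_j^2\big],\\ V_x(t)&=tI_x'(t)=-t^2q_x'(t)=\sum_j\big[\tfrac12h_j^2+h_j^2(1-h_j)\xi_j^2\big].\end{aligned}\tag{11}$$

Their averages over $x\sim\mu$ are $d(t)$, $I(t)$, and $V(t)$. Write a dot for $t\,\partial_t$. Since $\dot h_j=h_j(1-h_j)$,

$$|\dot W|\le2W,\qquad|\dot V_x|\le2V_x,\qquad|\dot d_x|+|\ddot d_x|\le Cd_x.\tag{12}$$

Chernoff's inequality gives

$$U(x,y)\le e^{-\ell_t(x,y)}\qquad\text{for every }t>0.\tag{13}$$

In the other direction, if $\|x-y\|^2\le q_x(t)$ and $|\log(t'/t)|\le1$, then

$$\ell_{t'}(x,y)\ge-t'q_x(t)-\log M_x(t')\ge I_x(t)-CV_x(t)\log^2(t'/t).\tag{14}$$

Indeed, the middle expression is stationary at $t'=t$ and has second derivative $-V_x(t')/t'^2$.

**Lemma A.1** (Dimension-free tail and hazard). *Suppose $V_x(t)\le AW(t)$ and $W(t)$ exceeds a constant depending only on $A$. Then, at $q=q_x(t)$,*

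$$-\log F_x(q)=I_x(t)+\tfrac12\log W(t)+O_A(1),\qquad\frac{f_x(q)}{F_x(q)}=t\,\{1+O_A(1/W(t))\}.$$

*In particular, if $Q_x(v)=q_x(t)$, then $\beta_x(v)=\{1+O_A(1/W(t))\}\,d_{\rm eff}/d_x(t)$.*

*Proof.* Write $W=W(t)$ and $V_x=V_x(t)$. Let $\varphi$ be the characteristic function of $t(\|Y-x\|^2-q)$ under the tilt. Then

$$\log\varphi(\omega)=\frac12\sum_j\Big[-\log(1-i\omega h_j)-i\omega h_j+h_j(1-h_j)\xi_j^2\Big(\frac{i\omega}{1-i\omega h_j}-i\omega\Big)\Big].$$

Take real and imaginary parts and use $\log(1+\omega^2h^2)\ge h^2\log(1+\omega^2)$. This gives

$$e^{-V_x\omega^2/2}\le|\varphi(\omega)|\le(1+\omega^2)^{-W/4},\qquad|\operatorname{Im}\log\varphi(\omega)|\le V_x|\omega|^3.$$

Hence $\int|\omega|^p|\varphi|\le CW^{-(p+1)/2}$ for $0\le p\le6$. It follows that

$$\int\varphi=\int|\varphi|+O\Big(V_x^2\int\omega^6|\varphi|\Big)\asymp_AW^{-1/2},\qquad\Big|\int\omega\varphi\Big|\le V_x\int\omega^4|\varphi|=O_A(W^{-3/2}).$$

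Here we used that $\operatorname{Re}\varphi$ is even and $\operatorname{Im}\varphi$ is odd. Fourier inversion and removal of the tilt give

$$f_x(q)=\frac{te^{-I_x(t)}}{2\pi}\int\varphi(\omega)\,d\omega,\qquad F_x(q)=\frac{e^{-I_x(t)}}{2\pi}\int\frac{\varphi(\omega)}{1-i\omega}\,d\omega.$$

Since $|(1-i\omega)^{-1}-1-i\omega|\le\omega^2$, the two integrals differ by $O_A(W^{-3/2})$. This proves both estimates. The last claim follows from $Q_x'=(F_x/f_x)(Q_x)$. □

### A.3 Moments without a restriction on the anchor

**Lemma A.2** (Ratio moments). *If $V\ge1$, then $\|Z_1\|_p\le C_p(V\Lambda)^2$ for every $p\ge1$.*

*Proof.* Condition on $X_1=x$, and let $R$ satisfy $F_x(R^2)=3/4$. Apply Latała's inequality to the law of $Y-x$ and the balls of radii $R_{1,1}\wedge R$ and $R_{1,2}\wedge R$. It gives

$$L_1\le C+(v_2-v_1)+\log_+(R_{1,2}/R).$$

Since $R_{1,2}\le\max(\|X_2-x\|,\|X_3-x\|)$, Borell's inequality bounds all moments of the last term. Thus $\|L_1\|_p\le C_p$, which settles the case $\Lambda=d_{\rm eff}$.

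Now let $\Lambda=1+2s\lambda_1$, and evaluate $h_j$ and $W$ at $s$. From $-\log(1-h)-h\le h^2/\{2(1-h)\}$ we get $r\le W\Lambda$. If $d_{\rm eff}\le64r$, the bound on $L_1$ again suffices.

Suppose then that $d_{\rm eff}>64r$. For $l\ge2$, the variable $S_l=2s\|X_1-X_l\|^2$ is distributed as $2\sum_j2s\lambda_jg_j^2$, and $h_j\le2s\lambda_j\le\Lambda h_j$. By (4) and (10), the event $E=\{\min_lS_l<d_{\rm eff}/2\}$ has probability at most $me^{-d_{\rm eff}/32}\le e^{-d_{\rm eff}/64}$. Cauchy–Schwarz gives $\|Z_1\mathbf 1_E\|_p\le C_p$.

Off $E$, the inequality $\log u\le u-1$ gives $Z_1\le2\max_l|S_l-\mathbb ES_l|$. The $L^{p+r}$ norm of this maximum is at most $Cm^{1/(p+r)}(p+r)\Lambda\sqrt W\le C_p(V\Lambda)^2$. □

## B Shared candidates

### B.1 Averages of local scores

Let $x\to y$ be a measurable relation, and put

$$p_1=\sup_x\mathbb P(x\to Y),\qquad p_2=\mathbb P(X\to Y,\ X'\to Y).$$

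Let $p_4$ be the probability that both of $X,X'$ point to both of $Y,Y'$. A *local score* at $X_i$ is a fixed function of $X_i$ and the set $\{X_l:l\ne i,\ X_i\to X_l\}$.

**Lemma B.1** (Variance and projection error). *Let $\widetilde T$ be the average of $n$ local scores bounded by $M$, and put $\psi_0(y)=\mathbb E[\widetilde T\mid X_1=y]-\mathbb E\widetilde T$. Then*

$$\operatorname{Var}\widetilde T\le CM^2(n^{-1}+np_2),\qquad\operatorname{Var}\Big(\widetilde T-\sum_i\psi_0(X_i)\Big)\le CM^2(p_1+np_1^2+n^2p_4).$$

*Proof.* Let $\Delta_i$ denote the change when $X_i$ is replaced by an independent copy $X_i'$. In the Hoeffding decomposition $\widetilde T=\sum_ST_S$,

$$\mathbb E(\Delta_1\widetilde T)^2=2\sum_{S\ni1}\mathbb ET_S^2,\qquad\mathbb E(\Delta_1\Delta_2\widetilde T)^2=4\sum_{S\ni1,2}\mathbb ET_S^2.$$

By symmetry, the two variances are therefore at most $n\,\mathbb E(\Delta_1\widetilde T)^2$ and $n^2\,\mathbb E(\Delta_1\Delta_2\widetilde T)^2$.

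The operator $\Delta_1$ affects only score 1 and the anchors pointing to $X_1$ or $X_1'$. The number of these anchors has second moment at most $C(n\sqrt{p_2}+n^2p_2)\le C(1+n^2p_2)$. This proves the first bound.

The operator $\Delta_1\Delta_2$ annihilates scores 1 and 2 outside an event of probability at most $8p_1$. For $i\ge3$, it annihilates score $i$ unless $X_i$ points to one of $X_1,X_1'$ and to one of $X_2,X_2'$. The number of such $i$ has second moment at most $C(np_1^2+n^2p_4)$. □

### B.2 The two-anchor tilt

For $0\le\theta\le5/4$, put $w_j=h_j(1-\theta h_j)$, $b_j=1-w_j$, and $z_j=\theta w_j/b_j$. Gaussian integration gives

$$P_{t,\theta}(y):=\mathbb Ee^{\theta\ell_t(X,y)}=\prod_j(1-h_j)^{(1-\theta)/2}\,b_j^{-1/2}\,e^{-z_j\eta_j^2/2},\qquad\|P_{t,\theta}\|_2^2=e^{K(t,\theta)}.\tag{15}$$

Here $|z_j|\le4h_j$ and $z_j\ge-1/4$. For the first bound, $b_j\ge1/2$ if $h_j\le1/2$, and $b_j\ge\theta/4$ otherwise. For the second, $z_j<0$ forces $\theta>1$ and $b_j\le\theta$, so $z_j=\theta/b_j-\theta\ge1-\theta$.

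Let $\pi$ be the law of $(X,X',Y)$ with density $\exp\{\theta\ell_t(X,Y)+\theta\ell_t(X',Y)-K(t,\theta)\}$ relative to $\mu^{\otimes3}$. Under $\pi$, different coordinates are independent, the two anchors are conditionally iid given $Y$, and

$$\eta_j\sim\mathcal N(0,\sigma_j^2),\quad\sigma_j^2=\frac1{1+2z_j},\qquad\xi_j\mid\eta_j\sim\mathcal N\Big(\frac{\theta h_j}{b_j}\eta_j,\ \frac{1-h_j}{b_j}\Big).\tag{16}$$

As a nondegenerate cumulant generating function, $K$ is strictly convex in $\theta$.

**Lemma B.2** (The minimax problem).

*(a) $K(t,3/4)\le0$ and $K(t,1/2)\le-W(t)/6$.*

*(b) For $1/2\le\theta\le5/4$, $K(t,\theta)\ge2(\theta-1)I(t)+c\sum_jh_j^2(1-h_j)^2$, with $c>0$ absolute.*

*(c) For $u>0$, the value $\gamma_n(u)$ lies in $[3u/2,2u]$. It is attained, and every optimal pair $(t_*,\theta_*)$ satisfies*

$$\tfrac12<\theta_*<\tfrac54,\qquad\partial_tK=0,\qquad\partial_\theta K=2ur,\qquad W(t_*)\le6ur.$$

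*Proof.* (a) At $\theta=3/4$ we have $0\le w\le h$, so

$$[(1-w)(1+w/2)]^2=1-w-\tfrac34w^2+\tfrac12w^3+\tfrac14w^4\ge1-w-\tfrac34h^2=1-h.$$

This says $k(h,3/4)\le0$. Also,

$$k(h,\tfrac12)=-\tfrac12\log\Big(1+\frac{h^2}{2(1-h)}\Big)\le-\frac{h^2}6.\tag{17}$$

(b) By (15),

$$\log\mathbb EP_{t,\theta}(Y)=\tfrac12\sum_j\big[(1-\theta)\log(1-h_j)-\log\{1+(\theta-1)w_j\}\big].$$

As a function of $\theta$, this has value $0$ and derivative $I(t)$ at $\theta=1$. Its second derivative is at least $\sum_jh_j^2/\{1+(\theta-1)w_j\}\ge W(t)/2$. Moreover,

$$K-2\log\mathbb EP_{t,\theta}(Y)=\tfrac12\sum_j\log\Big(1+\frac{z_j^2}{1+2z_j}\Big)\ge c\sum_jh_j^2(1-\theta h_j)^2.$$

Add the two estimates and use $(1-h)^2\le2(1-\theta h)^2+2(\theta-1)^2$.

(c) Let $J(t)$ be the inner maximum in (9). By (a), $J\ge3u/2$. By (b), $J(t)\le2u$ when $I(t)=ur$. Also $J(t)\to5u/2$ as $t\to0$, and $J(t)\to\infty$ as $t\to\infty$ by (17). Thus the minimum is attained.

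The maximizing $\theta$ is unique, so the envelope theorem (Danskin, 1967) gives $\partial_tK(t_*,\theta_*)=0$. This excludes $\theta_*=1/2$, because $k(h,1/2)$ has a negative derivative in $h$. At $\theta=5/4$ we have $-1/4\le w\le1/5$ and

$$4\,\partial_hk=\frac1{1-h}+\frac{(1-5h/2)(6w-1)}{(1-w)(1+3w/2)}.$$

The last denominator is positive, and it is at least one when $w\ge0$. If $h\le2/5$, the second term is at least $-1$. If $h>2/5$, it is negative only when $w>1/6$, and is then at least $-3/10$. Hence $\partial_hk>0$, which excludes $\theta_*=5/4$.

Since $\theta_*$ is interior, $\partial_\theta K=2ur$. Finally, $2u\ge J(t_*)\ge u+W(t_*)/(6r)$ by (a). □

The next lemma supplies the Lyapunov condition. Its content is that the hub accounts for at most half of the entropy of $\pi$.

**Lemma B.3** (Entropy of a hub). *Fix $t$. Let $\theta$ maximize $2\theta r-K(t,\theta)$ over $[0,5/4]$, and call the maximum $J_0$. For $2<p\le3$,*

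$$\log\big\|e^{-\theta r}P_{t,\theta}\big\|_p\le-\frac{J_0}2+\Big(\frac12-\frac1p\Big)\Big\{\frac{J_0}2+C(p-2)W(t)\Big\}.$$

*Proof.* At $p=2$, the left side equals $-J_0/2$. Its derivative in $p$ is $\mathcal A_p/p^2$, where

$$\mathcal A_p=\tfrac12\sum_j\big[(1+pz_j)^{-1}-1+\log(1+pz_j)\big]$$

is the entropy, relative to $\mu$, of the law proportional to $P_{t,\theta}^p\,d\mu$. The bounds on $z_j$ give $\partial_p\mathcal A_p\le CW(t)$. It therefore suffices to prove $2\mathcal A_2\le J_0$.

At the maximizer, $\theta(2r-\partial_\theta K)\ge0$. The chain rule for relative entropy and (16) then give

$$J_0\ge\theta\,\partial_\theta K-K={\rm KL}(\pi\,\|\,\mu^{\otimes3})\ge\mathcal A_2+\sum_j(\theta h_j/b_j)^2\sigma_j^2.$$

The last step keeps only the conditional mean shifts of the two anchors.

The $j$th term of $\mathcal A_2$ is $\frac12(\sigma_j^2-1-\log\sigma_j^2)$. If $\theta h_j\le1$, then $0\le z_j\le\theta h_j/b_j$ and $\sigma_j^2\le1$, so this term is at most $(1-\sigma_j^2)^2/(4\sigma_j^2)=z_j^2\sigma_j^2$. If $\theta h_j>1$, then $\sigma_j^2\ge1$ and the term is at most $\sigma_j^2$, while $b_j=1+h_j(\theta h_j-1)\le\theta h_j$. In both cases the term is at most $(\theta h_j/b_j)^2\sigma_j^2$. Hence $J_0\ge2\mathcal A_2$. □

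## C The dimension-free law

### C.1 Proof of Theorem 3.1

All constants in this subsection are absolute. We first fix a small $\varepsilon>0$, then choose $V_0$ large and the constant in (6) small.

**Typical anchors.** Put

$$\zeta_1=I_x(s)-r,\quad\zeta_2=V_x(s)-V,\quad\zeta_3=d_x(s)-d_{\rm eff},\quad\zeta_4=\dot d_x(s)-\kappa d_{\rm eff},$$

and $\zeta=\sum_i|\zeta_i|$. Each $\zeta_i$ has the form $\sum_ja_j(\xi_j^2-1)$ with $|a_j|\le h_j(s)$. Thus $\mathbb E\zeta_i=0$ and $\mathbb E\zeta^2\le CV$. By (10), the set $G=\{\zeta\le\varepsilon V\}$ satisfies $\mu(G^c)\le Ce^{-c_1V}$ for some $c_1>0$.

Let $x\in G$ and $|v|\le\varepsilon V$. For $t=se^\tau$ with $|\tau|\le1$, (4) and (12) give $V_x(t)\asymp W(t)\asymp V$ and $d_x(t)\asymp d_{\rm eff}$. In particular, $I_x(se^\tau)$ has slope of order $V$ in $\tau$. By Lemma A.1 and the intermediate value theorem, $Q_x(v)=q_x(se^\tau)$ for some $|\tau|\le1$, and

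$$I_x(se^\tau)=r-v-\tfrac12\log V+O(1),\qquad|\tau|\le C\,\frac{\zeta+|v|+\log V}V.\tag{18}$$

Taylor's theorem and (12) give

$$\begin{aligned}I_x(se^\tau)&=r+\zeta_1+\tau(V+\zeta_2)+O(\tau^2V),\\ d_x(se^\tau)&=d_{\rm eff}+\zeta_3+\tau(\kappa d_{\rm eff}+\zeta_4)+O(\tau^2d_{\rm eff}).\end{aligned}$$

Solve the first equation for $\tau$ using (18), substitute in the second, and apply Lemma A.1. Since $d_{\rm eff}\ge2V/3$, we obtain $\beta_x(v)\asymp1$ and

$$\beta_x(v)=1+\kappa\frac{\log V}{2V}+\frac{\kappa\zeta_1}V-\frac{\zeta_3}{d_{\rm eff}}+O\Big(\frac{1+|v|}V+\frac{\zeta^2}{V^2}\Big).\tag{19}$$

**The mean.** Let $\Omega_i$ be the event that $X_i\in G$ and that its pair $(v_1,v_2)$ lies in $[-\varepsilon V,\varepsilon V]^2$. Put $\widetilde Z_i=Z_i\mathbf 1_{\Omega_i}$. The probability of $\Omega_i^c$ is exponentially small in $V$. By Lemma A.2 and (6),

$$\|Z_i-\widetilde Z_i\|_4\le C(V\Lambda)^2\,\mathbb P(\Omega_i^c)^{1/8}\le Ce^{-c_2V}.\tag{20}$$

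Insert (19) into (5) on $\Omega_i$. The remainder contributes $O(1/V)$ to the mean. The main term is

$$(v_2-v_1)\Big(1+\kappa\frac{\log V}{2V}+\frac{\kappa\zeta_1}V-\frac{\zeta_3}{d_{\rm eff}}\Big).$$

It is bounded in $L^2$, so dropping $\mathbf 1_{\Omega_i}$ costs an exponentially small amount. By independence, its mean is $1+\kappa\log V/(2V)$. This proves the first part of (7).

**The variance.** Write $x\to y$ if $x\in G$ and $U(x,y)\le e^{\varepsilon V}/m$. Then $\widetilde Z_i$ is a local score bounded by $CV$. By (14) and (18), $x\to y$ implies $\ell_s(x,y)\ge r-C\varepsilon V$. Since $V\le2r$, this is at least $5r/6$ for small $\varepsilon$. Markov's inequality and Lemma B.2(a) give

$$p_2\le e^{-5r/4+K(s,3/4)}\le m^{-5/4}.$$

By Lemma B.1, the average of the $\widetilde Z_i$ has variance at most $CV^2m^{-1/4}\le CV^2e^{-V/8}$. Together with (20), this proves the second part of (7). Chebyshev's inequality at deviation $1/V$, with $1/n\le C/V$, gives (1) after decreasing $c$.

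**Joint limits.** Let $V\to\infty$. By (19), $\widetilde Z_1$ converges in law to ${\rm Exp}(1)$. For bounded continuous $f$, Lemma B.1 shows that $n^{-1}\sum_if(\widetilde Z_i)$ converges in $L^2$ to $\int_0^\infty f(u)e^{-u}\,du$.

By exchangeability, $\mathbb E\prod_{l\le q}f_l(\widetilde Z_l)$ differs by $O(1/n)$ from the expected product of the $q$ corresponding averages. The limits are therefore independent. Finally, $\widetilde Z_i\le C(v_2-v_1)$ and (20) show that $Z_i$ is bounded in $L^4$, which gives convergence of the stated moments. □

### C.2 Proof of Proposition 3.2

Take $\lambda_1=1$ and $N=n^4$ further equal eigenvalues, with common value chosen so that $s=n^{3/2}$. This is possible because the first coordinate contributes only $3r/4+O(1)$ to $I(n^{3/2})$. The common weight $h$ of the other coordinates satisfies $Nh^2\sim r/3$. Hence $V\sim r/2$, $\log\Lambda\le(3+o(1))V$, and $d_{\rm eff}\asymp n^2\sqrt r$.

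Let $g_i$ be the first coordinate of $X_i$. By (10) and a union bound, with probability tending to one,

$$2s\|X_i-X_l\|^2=2s(g_i-g_l)^2+d_{\rm eff}+O(r)\le2d_{\rm eff}\qquad\text{for all }i\ne l.$$

The gap between the second and third largest $g_l$ is of order $r^{-1/2}$ in probability, so it exceeds $1/r$ with probability tending to one. At the anchor with the largest $g_i$, the inequality $\log u\ge1-1/u$ then gives

$$Z_i\ge\tfrac14\cdot2s(R_{i,2}^2-R_{i,1}^2)\ge\frac s{2r^2}-O(r).$$

Thus $T\ge\sqrt n/(4r^2)$ with probability tending to one. □

## D The fluctuation law

Assume (B1). Constants may now depend on the sequence, and $n$ is large. We abbreviate $\gamma_n=\gamma_n(1)$. By (9), the slopes of $u\mapsto\gamma_n(u)$ lie in $[1,5/2]$.

### D.1 Localization

Since $r-I(s/B)\le V\log B$, (B1) gives $V\asymp W(s)\asymp r$. Since $I(s/B)\ge\frac12\log\{(1+2s\lambda_1)/B\}-\frac18$, it also gives $\log\Lambda=o(r)$. Theorem 3.1 therefore applies, and Lemma A.2 gives $\|Z_1\|_p\le n^{o(1)}$ for each fixed $p$.

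At $t=s$, the inequality $-\log(1-h)\ge h$ implies $\sum_jh_j^2\log\frac1{1-h_j}\le2r$. By Jensen's inequality,

$$\sum_jh_j^2(1-h_j)^2\ge W(s)\,e^{-4r/W(s)}\ge cr.$$

Lemma B.2 now gives $3/2\le\gamma_n\le2-c_0$ for some $c_0>0$.

Fix $0<\varepsilon<\min(c_0/5,1/100)$. Choose $B$ so that $I(s/B)\le\varepsilon^2r$ and $I(Bs)\ge12r$. The latter is possible because $I(Bs)\ge r+V\log B$. For a large constant $A$, redefine

$$G=\Big\{x:\ \sum_jh_j(s)^2\xi_j^2\le Ar,\quad\sum_jh_j(s)\xi_j^2\le Ad_{\rm eff},\quad I_x(s/B)\le(1-\varepsilon)r\Big\}.$$

By (10), each of the first two conditions fails with probability at most $1/m$. For the third, at $t=s/B$ we have $I_x(t)\le\varepsilon^2r+\frac12\sum_jh_j^2\xi_j^2$ and

$$\mathbb E\exp\Big\{\frac{1-\varepsilon}2\sum_jh_j^2\xi_j^2\Big\}\le e^{W(t)/(2\varepsilon)}\le e^{\varepsilon r}.$$

Markov's inequality gives $\mu(G^c)\le3m^{-1+3\varepsilon}$.

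Let $x\in G$. When $t/s$ ranges over a fixed compact subset of $(0,\infty)$, we have $V_x(t)\asymp W(t)\asymp r$ and $d_x(t)\asymp d_{\rm eff}$. Also $I_x\ge I/3$ termwise, so $I_x(Bs)\ge4r$. By Lemma A.1, for every $v\in[-2r,\varepsilon r/2]$ there is $t_x(v)\in[s/B,Bs]$ with

$$Q_x(v)=q_x(t_x(v)),\qquad I_x(t_x(v))=r-v+O(\log r),\qquad\beta_x(v)\asymp1.\tag{21}$$

By (11) and (12),

$$\Big|\log\frac{t_x(v)}{t_x(0)}\Big|+\Big|\log\frac{\beta_x(v)}{\beta_x(0)}\Big|+\frac sr\,|Q_x(v)-Q_x(0)|\le C\,\frac{|v|+\log r}r.\tag{22}$$

Put $\bar v=2\log r$, and write $x\to y$ if $x\in G$ and $U(x,y)\le e^{\bar v}/m$. Then $p_1\le r^2/m$. Define

$$\widetilde Z_i=\mathbf 1_G(X_i)\int_{-2r}^{\bar v}\beta_{X_i}(v)\,\mathbf 1\{N_i(v)=1\}\,dv,\qquad\widetilde T=\frac1n\sum_i\widetilde Z_i.$$

These are local scores bounded by $Cr$, and $0\le\widetilde Z_i\le Z_i$. Equality with $Z_i$ holds unless $X_i\notin G$, $v_1<-2r$, or $v_2>\bar v$. These events have total probability $O(m^{-1+3\varepsilon})$. Hölder's inequality with a large fixed exponent gives

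$$\mathbb E(T-\widetilde T)^2\le n^{-1+4\varepsilon}\le n^{1-\gamma_n-\varepsilon}.\tag{23}$$

### D.2 Hub moments and the projection

Define

$$H_v(y)=\mathbb P\{X\in G,\ U(X,y)\le e^v/m\},\qquad H=H_{\bar v},$$

so that $p_2=\|H\|_2^2$. Take a grid $\mathcal T\subset[s/B,Bs]$ of $O(\sqrt r)$ points with logarithmic mesh at most $r^{-1/2}$. For $v\in[-2r,\varepsilon r/2]$, (14) and (21) show that

$$x\in G,\ U(x,y)\le e^v/m\quad\Longrightarrow\quad\ell_t(x,y)\ge r-v-C\log r,\tag{24}$$

where $t\in\mathcal T$ is nearest to $t_x(v)$. By Markov's inequality, for any choices $\theta_t\in[0,5/4]$,

$$H_v\le r^C\sum_{t\in\mathcal T}e^{-\theta_t(r-v)}P_{t,\theta_t}.$$

Choosing $\theta_t$ as in (9) and using (15) gives

$$\|H_v\|_2\le r^Cm^{-\gamma_n(1-v/r)/2}.\tag{25}$$

Alternatively, choose $\theta_t$ as in Lemma B.3. The bound there decreases in $J_0$, and $J_0\ge\gamma_nr$. Hence, for $2<p\le3$,

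$$\|H\|_p\le r^Cm^{-\gamma_n/2+(1/2-1/p)\{\gamma_n/2+C(p-2)\}}.\tag{26}$$

Equation (25) gives $p_2\le r^Cm^{-\gamma_n}$. With Lemma B.1 and (23), this proves the variance upper bound in Theorem 3.3.

**Lemma D.1** (The projection error is negligible). *For some $c>0$,*

$$\operatorname{Var}\Big(T-\sum_i\psi_0(X_i)\Big)\le n^{1-\gamma_n-c}.$$

*Proof.* Put $\varpi(x,x')=\mathbb P(x\to Y,\ x'\to Y)\le p_1$. Then $\mathbb E\varpi=p_2$ and $\mathbb E\varpi^2=p_4$. For $x,x'\in G$, let $t,t'$ be their grid points in (24) at $v=\bar v$. Markov's inequality gives

$$\varpi(x,x')\le\frac{r^C}m\,\mathbb Ee^{\{\ell_t(x,Y)+\ell_{t'}(x',Y)\}/2}\le\frac{r^C}m\,e^{-S_{t,t'}/8},$$

where $S_{t,t'}=\sum_j\{h_j(t)\xi_j-h_j(t')\xi_j'\}^2$. The second inequality is the formula for the Hellinger affinity of two Gaussians whose coordinate variances are at most one.

For fixed $t,t'$ and independent anchors,

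$$\mathbb P(S_{t,t'}\le\delta r)\le e^r\prod_j\{1+2h_j(t)^2/\delta\}^{-1/2}\le e^r(1+2/\delta)^{-W(t)/2}\le m^{-2}$$

if $\delta>0$ is a small constant. A union bound over $\mathcal T^2$ gives $p_4\le r^C(m^{-1-\delta/8}p_2+m^{-4})$. The claim follows from Lemma B.1, (23), and $\gamma_n\le2-c_0$. □

To compute $\psi_0$, fix an anchor $x$ and one candidate $y$, and put $u=e^v/m$. The conditional probability that $N_i(v)=1$ is $(1-u)^{m-1}$ if $U(x,y)\le u$, and $(m-1)u(1-u)^{m-2}$ otherwise. The difference is

$$\chi_m(v)=(1-e^v)(1-e^v/m)^{m-2},\qquad|\chi_m(v)|\le(1+e^v)e^{-e^v/2}.$$

Define

$$\psi(y)=\mathbb E\Big[\mathbf 1_G(X)\int_{-2r}^{\bar v}\beta_X(v)\,\chi_m(v)\,\mathbf 1\{U(X,y)\le e^v/m\}\,dv\Big].$$

Then $|\psi|\le CrH$, so $|\mathbb E\psi(Y)|\le Crp_1$. The score anchored at $y$ contributes $O(r/n)$ to $\psi_0(y)$. Therefore, uniformly in $y$,

$$\psi_0(y)=\frac mn\,\psi(y)+O(r^3/n).\tag{27}$$

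### D.3 Absence of cancellation

**Lemma D.2** (Size of the projection). *Under (B1)–(B2), $\|\psi\|_2\ge m^{-\gamma(1)/2-o(1)}$.*

*Proof.* Let $(t_*,\theta_*)$ be optimal in (9) at $u=1$. We test $\psi$ against $\Phi=P_{t_*,\theta_*}/\|P_{t_*,\theta_*}\|_2$. For $E\subset G$, put

$$\Psi_x(v)=\mathbb E\big[\Phi(Y);\ U(x,Y)\le e^v/m\big],\qquad\Psi_E(v)=\mathbb E\big[\Psi_X(v);\ X\in E\big].$$

By Cauchy–Schwarz and (25),

$$\Psi_G(v)\le r^Cm^{-\gamma_n(1-v/r)/2}.\tag{28}$$

**Step 1: the bound (28) is nearly attained.** Use the law $\pi$ at $(t_*,\theta_*)$, and write $\ell=\ell_{t_*}(X,Y)$. Lemma B.2(c) gives $\mathbb E_\pi\ell=r$. Up to an additive constant,

$$\ell=\frac12\sum_j\Big[h_j\xi_j^2-\frac{h_j}{1-h_j}(\xi_j-\eta_j)^2\Big].$$

In (16) we have $b_j\ge1/2$, $\sigma_j^2\le2$, and $b_j-\theta_*h_j=(1-h_j)(1-\theta_*h_j)$. Hence $\mathbb E_\pi\xi_j^2\le14$ and $\mathbb E_\pi(\xi_j-\eta_j)^2\le C(1-h_j)$. It follows that $\operatorname{Var}_\pi\ell\le CW(t_*)\le Cr$.

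The bound on $\mathbb E_\pi\xi_j^2$ also gives $\mathbb E_\pi I_X(s/B)\le11\varepsilon^2r$. By Markov's inequality, $\pi(X\in G)\ge3/4$ when $A$ is large. With $v_0=r^{2/3}$, the event $\Omega=\{X\in G,\ |\ell-r|\le v_0\}$ therefore has $\pi$-probability at least $1/2$. By (13),

$$\Psi_G(v_0)\ge\mathbb E[\Phi(Y);\Omega]=e^{K(t_*,\theta_*)/2}\,\mathbb E_\pi[e^{-\theta_*\ell};\Omega]\ge m^{-\gamma(1)/2-o(1)}.\tag{29}$$

**Step 2: the contributing anchors share one slope.** Put $\vartheta=\gamma'(1)/2\in[1/2,5/4]$. The measure $\Phi\,d\mu$ is proportional to a centered Gaussian with eigenvalues $\lambda_j/(1+z_j)\asymp\lambda_j$. Mark its quantities with a superscript $\circ$.

For $x\in G$ and $t\in[s/(4B),4Bs]$, we have $W^\circ(t)\asymp V_x^\circ(t)\asymp r$. Thus Lemma A.1 applies to this Gaussian as well, and $-(q_x^\circ)'(t)\asymp r/s^2$. Since $\Psi_x(v)$ is proportional to $F_x^\circ(Q_x(v))$,

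$$\partial_v\log\Psi_x(v)=\frac{(f_x^\circ/F_x^\circ)(Q_x(v))}{(f_x/F_x)(Q_x(v))}.\tag{30}$$

Fix $0<\delta<1/20$, and write $t_0=t_x(0)$. Partition $G$ into

$$G_+=\{Q_x(0)<q_x^\circ((\vartheta+2\delta)t_0)\},\qquad G_-=\{Q_x(0)>q_x^\circ((\vartheta-2\delta)t_0)\},$$

and the remainder $G_0$.

Let $|v|\le\delta'r$, where $0<\delta'<\varepsilon/2$ is small in terms of $\delta$. By (22) and Lemma A.1, the denominator in (30) is $t_0\{1+O(\delta')\}$, and $|Q_x(v)-Q_x(0)|\le C\delta'r/s$. Changing the multiplier of $t_0$ by $\delta/2$ moves $q_x^\circ$ by at least $c\delta r/s$, which is larger. Since $f_x^\circ/F_x^\circ$ is nonincreasing, Lemma A.1 shows that, for all such $v$, the slope (30) is

- at least $\vartheta+\delta$ on $G_+$;
- at most $\vartheta-\delta$ on $G_-$;
- within $3\delta$ of $\vartheta$ on $G_0$.

By (B2), we may decrease $\delta'$ so that $\gamma(1\pm\delta')\ge\gamma(1)\pm2\vartheta\delta'-\delta\delta'$. The slope bounds give

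$$\Psi_{G_+}(v_0)\le e^{-(\vartheta+\delta)(\delta'r-v_0)}\,\Psi_G(\delta'r),\qquad\Psi_{G_-}(v_0)\le e^{(\vartheta-\delta)(\delta'r+v_0)}\,\Psi_G(-\delta'r).$$

Applying (28) to both right sides yields

$$\Psi_{G_\pm}(v_0)\le m^{-\gamma(1)/2-\delta\delta'/2+o(1)}.\tag{31}$$

Comparison with (29) gives

$$\Psi_{G_0}(0)\ge e^{-2v_0}\,\Psi_{G_0}(v_0)\ge m^{-\gamma(1)/2-o(1)}.\tag{32}$$

**Step 3: these anchors contribute with one sign.** By Fubini's theorem,

$$\mathbb E[\Phi(Y)\psi(Y)]=\mathbb E\Big[\mathbf 1_G(X)\int_{-2r}^{\bar v}\beta_X(v)\,\chi_m(v)\,\Psi_X(v)\,dv\Big].$$

Since $\Psi_x$ increases, the sets $G_\pm$ contribute at most $Cr\,\Psi_{G_\pm}(v_0)$ in absolute value.

For $x\in G_0$, the range $v<-\delta'r$ contributes at most $Cr\,\Psi_x(-\delta'r)=o(\Psi_x(0))$. On the remaining range, $\Psi_x(v)/\Psi_x(0)$ lies between $e^{\vartheta v-3\delta|v|}$ and $e^{\vartheta v+3\delta|v|}$. The ratio $\beta_x(v)/\beta_x(0)$ is bounded and, by (22), tends to one locally uniformly in $v$. Dominated convergence gives, uniformly on $G_0$,

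$$\begin{aligned}\int_{-2r}^{\bar v}\frac{\beta_x(v)\Psi_x(v)}{\beta_x(0)\Psi_x(0)}\,\chi_m(v)\,dv&=\int_{\mathbb R}(1-e^v)\,e^{-e^v}e^{\vartheta v}\,dv+O(\delta)+o(1)\\&=(1-\vartheta)\Gamma(\vartheta)+O(\delta)+o(1).\end{aligned}$$

Since $\vartheta\ne1$, a small fixed $\delta$ makes these integrals all of one sign and bounded away from zero. By (21), (31), and (32),

$$\|\psi\|_2\ge|\mathbb E[\Phi(Y)\psi(Y)]|\ge m^{-\gamma(1)/2-o(1)}.\qquad\square$$

### D.4 Completion of the proof of Theorem 3.3

Equations (25) and (27) and Lemma D.2 give $\|\psi_0\|_2=n^{-\gamma(1)/2+o(1)}$. The error in (27) is negligible because $\gamma(1)<2$. By Lemma D.1,

$$\Big\|T-\mathbb ET-\sum_i\psi_0(X_i)\Big\|_2=o\big(\sqrt n\,\|\psi_0\|_2\big).$$

Hence $\operatorname{Var}T\sim n\|\psi_0\|_2^2=n^{1-\gamma(1)+o(1)}$.

Choose $p>2$ so close to $2$ that $\gamma(1)/2+C(p-2)<1$ in (26). Then $\|\psi_0\|_p/\|\psi_0\|_2=o(n^{1/2-1/p})$, which is Lyapunov's condition for the iid centered variables $\psi_0(X_i)$. Thus $(T-\mathbb ET)/\sqrt{\operatorname{Var}T}$ is asymptotically standard normal.

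Finally, $\widehat d_{\rm 2NN}/d_*=(m/n)\,\mathbb ET/T$. Since $T\to1$ in probability and $1/n=o(\sqrt{\operatorname{Var}T})$, Slutsky's theorem completes the proof. □

## E Spectral consequences

**The bulk regime.** Integrating $V(t)\le6t^2\operatorname{tr}\Sigma^2$ gives $I(t)\le3t^2\operatorname{tr}\Sigma^2$. By (4),

$$r\ge\frac{3s^2\operatorname{tr}\Sigma^2}{(1+2s\lambda_1)^2}=\frac34\,h_1(s)^2\,\frac{\operatorname{tr}\Sigma^2}{\lambda_1^2}.\tag{33}$$

Hence $I(s/B)/r\le(1+2s\lambda_1)^2/B^2$, so (B1) holds whenever $s\lambda_1$ is bounded. In that case, $\kappa=2\sum_jh_j(1-h_j)^2/d_{\rm eff}\ge(1-h_1)^2$ is also bounded below.

In the bulk regime, a fixed fraction of the eigenvalues is bounded below. Thus $I(t)\ge cD\log t-CD$ for $t\ge1$, and $r=O(D)$ forces $s\lambda_1$ to be bounded. Appendix D.1 then gives (6) and $V\asymp\log n$.

*Proof of Corollary 3.4.* It suffices to check (B1) and (B2) and to evaluate the constants.

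(i) By (33), $s\lambda_1\to0$, so (B1) holds. Also $\kappa\to1$, $W(s)\sim4r/3$, and $V\sim2r$, which gives the stated bias. Uniformly in $\theta$,

$$k(h,\theta)=(2\theta^2-\tfrac32\theta)h^2+O(h^3).$$

Taking $t=s\sqrt u$ in (9) gives $\gamma_n(u)\le u\max_\theta(4\theta-\frac83\theta^2)+o(1)=3u/2+o(1)$. With Lemma B.2(c), this shows $\gamma(u)=3u/2$.

(ii) This is a bulk sequence, so (B1) holds. The functions $K/D$ converge, uniformly for bounded $t$ and $\theta\in[1/2,5/4]$, to

$$K_\nu(t,\theta)=\int k\Big(\frac{2t\lambda}{1+2t\lambda},\theta\Big)\,d\nu(\lambda).$$

By (17) and $\gamma_n(u)\le2u$, the minimizers in (9) stay bounded. Hence $\gamma_n(u)\to\mathcal J(u\rho)/\rho$, where

$$\mathcal J(\rho)=\min_{t>0}\ \max_{1/2\le\theta\le5/4}\{2\theta\rho-K_\nu(t,\theta)\}.$$

Lemma B.2 was proved termwise, so it also holds for $K_\nu$. Its proof confines the minimizers, locally in $\rho$, to a compact subset of $(0,\infty)$. By Danskin's theorem, $\mathcal J$ has one-sided derivatives everywhere, each equal to $2\theta_*$ for some optimal pair. The one-sided derivatives of a real function can exist and differ at only countably many points.

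It remains to consider points with $\mathcal J'(\rho)=2$. There, some optimal pair has $\theta_*=1$, so $\partial_tK_\nu(t_*,1)=0$ and $\rho=\frac12\partial_\theta K_\nu(t_*,1)$. Since $k(h,1)=-\frac12\log\{1-h^2(1-h)^2\}$, the function $K_\nu(\cdot,1)$ is real analytic and nonconstant on $(0,\infty)$. It has at most countably many critical points, and each determines one value of $\rho$. For every other $\rho$, (B2) holds.

(iii) Put $h(y)=(1+y^\alpha)^{-1}$ and $\langle f\rangle=\int_0^\infty f(h(y))\,dy$. For continuous $f$ with $|f(h)|\le C|\log(1-h)|$, Riemann summation gives

$$\sum_jf(h_j(t))=(2t)^{1/\alpha}\{\langle f\rangle+o(1)\}\qquad(t\to\infty).$$

The convergence is uniform over $f=k(\cdot,\theta)$ with $\theta\in[1/2,5/4]$. In particular, $I(s/B)/r\to B^{-1/\alpha}$, so (B1) holds.

Integration by parts, using $yh'(y)=-\alpha h(1-h)$, gives $\langle h(1-h)\rangle=\langle h\rangle/\alpha$ and $\langle-\log(1-h)\rangle=\alpha\langle h\rangle$. Therefore

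$$\frac{d_{\rm eff}}r\longrightarrow\frac{1+1/\alpha}{(\alpha-1/\alpha)/2}=\frac2{\alpha-1}.$$

Put $k_\alpha(\theta)=\langle k(\cdot,\theta)\rangle$. Lemma B.2(c) gives $t_*^{1/\alpha}=O(r)$, so the substitution $\tau=(2t)^{1/\alpha}/r$ yields

$$\gamma_n(u)\longrightarrow\inf_{\tau>0}\ \max_{1/2\le\theta\le5/4}\{2\theta u-\tau k_\alpha(\theta)\}.$$

The function $k_\alpha$ is convex, with $k_\alpha(1/2)<0$ and $k_\alpha(3/4)\le0<k_\alpha(1)$. It thus has a unique zero $\theta_\alpha\in[3/4,1)$, at which its derivative is positive. Taking $\theta=\theta_\alpha$ bounds the limit below by $2\theta_\alpha u$. By convexity, $\tau=2u/k_\alpha'(\theta_\alpha)$ attains this bound. Hence $\gamma(u)=2\theta_\alpha u$, and (B2) holds. □
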